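# Visual Error Criteria Without Reuse: Minimax Rates and False Modes Under Arc Length Matching

Claude

*Autonomous unpublished manuscript*

The visual error criteria of Marron and Tsybakov send an arrow from each point of one graph to the nearest point of another. Donoho suggested that forbidding the reuse of arrow heads would make them more qualitative. We study the criterion obtained by matching the graphs one to one according to normalized arc length. For periodic densities of Hölder smoothness $\beta\ge1$, its minimax risk is of order $n^{-\beta/(2\beta+1)}+n^{-4(\beta-1)/(4\beta+1)}$. For $1<\beta<2$, the criterion rewards false modes, meaning peaks of the estimate at which the true density is no higher than at an adjacent valley of the estimate. Every piecewise monotone estimator that attains the minimax rate draws polynomially many of them in the worst case. We find the trade-off between risk and false modes up to logarithmic factors.

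KEY WORDS: Density estimation; Minimax rate; Optimal transport; Qualitative smoothing.

## 1. INTRODUCTION

Marron and Tsybakov (1995) measured the error of a curve estimate by the lengths of arrows that run from points of one graph to the nearest points of the other. Many arrows may end at the same place, so both sides of an estimated bump can be credited to a single side of a true one. They recorded a proposal of D. Donoho to prohibit this, and left the method open.

We ask what the prohibition does to the estimation problem. Does it change the attainable accuracy? Are the estimates that it favors qualitatively more reliable?

A one-to-one matching requires the two pictures to distribute their ink in the same way. Fine oscillations of the true curve use ink, and the data can reveal how much without revealing where the peaks are. A good estimate must then spend that ink on peaks of its own.

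Section 2 defines the matched criteria. Section 3 gives their limit for kernel estimates, which singles out arc length as the way to count arrow heads. Section 4 treats arc length matching over periodic Hölder classes of smoothness $\beta\ge1$, with two main findings:

1. The classical rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if $\beta\ge(5+\sqrt{89})/8\approx1.804$.
2. For $1<\beta<2$, limiting a piecewise monotone estimator to $m\ge1$ false modes on average adds $m^{-1}n^{-2(\beta-1)/(2\beta+1)}$ to the minimax risk, up to logarithmic factors. For $\beta\ge2$, the limit costs at most a logarithmic factor.

The asymptotic results of Marron and Tsybakov (1995) and Gefeller and Hjort (1997) allow reuse. Transport between graphs weighted by $dx$ is the $TL^p$ distance of García Trillos and Slepčev (2016) and Thorpe et al. (2017). The closest statistical result known to us is that of Divol (2022). He estimated the volume measure of a manifold in Wasserstein distance, from points on or near it, at the rate available for locating the manifold. His manifolds have at least two derivatives, whereas our new effects occur below that smoothness. Niles-Weed and Berthet (2022) used a different loss, which transports the probability under the graph.

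The exponent $4(\beta-1)/(4\beta+1)$ is familiar from scalar functionals such as $\int f'^2$. Our proof of the first finding adapts the mixture bounds and quadratic corrections of Bickel and Ritov (1988), Birgé and Massart (1995), and Laurent (1997). Avoiding unsupported modes is the aim of Chaudhuri and Marron (1999) and Davies and Kovac (2001). The second finding shows that a visual loss can conflict with that aim at the level of polynomial rates. It is related in spirit to the perception–distortion trade-off of Blau and Michaeli (2018).

## 2. ERROR CRITERIA WITHOUT REUSE

A *curve* is a Lipschitz function on $[0,1]$. Estimates are curves, and need not be densities.

To forbid reuse, one must say how many arrow heads a piece of graph can receive. Let $\varphi$ be a smooth, even, positive function of the slope, and put
$$S_g(x)=\int_0^x\varphi(g'),\qquad L_g=S_g(1),\qquad F_g=S_g/L_g .$$
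Let $\mu_g$ be the law of $(X,g(X))$ when $X$ has distribution function $F_g$. For $1\le p\le2$, the *matched error* is the Wasserstein distance
$$\mathrm{ME}^\varphi_p(g,f)=\inf\big\{(E|Z-Z'|^p)^{1/p}: Z\sim\mu_g,\ Z'\sim\mu_f\big\},$$
where $|\cdot|$ is Euclidean length in the plane.

This is the limit obtained by placing equally many points on each graph, evenly spaced in $S$, and pairing them at least cost. Unlike the symmetric criteria $\mathrm{SE}_1$ and $\mathrm{SE}_2$ of Marron and Tsybakov, it is a metric. It is nondecreasing in $p$.

Two choices suggest themselves. The choice $\varphi=1$ corresponds to an equally spaced grid of $x$ values. It gives up the visual character of the criterion for nearby curves, because Lemma 1 of the Appendix shows that
$$\mathrm{ME}_2^{\varphi}(g,f)=\|g-f\|_2\quad\text{if }\varphi=1\text{ and }\ \|g'-f'\|_\infty\sqrt{1+\|f'\|_\infty^2}\le1 .$$
The choice $\varphi(u)=\sqrt{1+u^2}$ makes $S_g$ the arc length, so that equal shares of ink are paired. We write $\mathrm{ME}_p$, with no superscript, for this criterion.

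## 3. MATCHED ERROR OF KERNEL ESTIMATES

Let $\hat f_n(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h=K(\cdot/h)/h$ and $X_1,\dots,X_n$ is a sample from $f$. The graphs are compared over $[0,1]$. For this section only, assume:

A1. $K$ is a symmetric, compactly supported probability density with two continuous derivatives.

A2. $f$ is a density on $\mathbb R$ with two continuous derivatives, and $f'(0)=f'(1)=0$.

A3. $h=h_0n^{-1/5}$ with $h_0>0$.

The rescaled bias and variance of $\hat f_n$, and the rescaled variance of its slope, are
$$b=\frac{h_0^2f''}{2}\int u^2K,\qquad \sigma^2=\frac f{h_0}\int K^2,\qquad v=\frac f{h_0^3}\int K'^2 .$$
Put $w=\sqrt{1+f'^2}$ and
$$A(x)=\int_0^x\varphi''(f')\Big(\frac v2-f''b\Big),\qquad T=A-A(1)F_f,\qquad \kappa=\frac{\varphi'(f')}{\varphi(f')}-\frac{f'}{w^2}.$$

**Theorem 1.** Under A1–A3,
$$n^{4/5}\,\mathrm{ME}_2^\varphi(\hat f_n,f)^2\xrightarrow{p}\int_0^1\Big\{\frac{b^2+\sigma^2}{w^2}+w^2\kappa^2\sigma^2+w^2\Big(\kappa b+\frac{T}{\varphi(f')}\Big)^2\Big\}\,dF_f .$$

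All proofs are in the Appendix.

The first term in braces is the squared normal distance found by Marron and Tsybakov. The second is an extra variance caused by arrows that meet the curve obliquely. It is absent at every slope exactly when $\varphi'(u)/\varphi(u)=u/(1+u^2)$, that is, when $S$ is a multiple of arc length. This is our reason for using arc length from now on.

For arc length the limit is
$$\int_0^1\Big\{\frac{b^2+\sigma^2}{1+f'^2}+T^2\Big\}dF_f,\qquad\text{with}\quad A'=\frac{h_0^{-3}f\int K'^2-h_0^2f''^2\int u^2K}{2(1+f'^2)^{3/2}} .$$
The numerator of $A'$ compares the length added by noise with the length removed by smoothing. Roughness of the estimate therefore enters bandwidth choice at first order. To this extent the prohibition works as intended. But lost length is also penalized, and this has a large effect when $f$ is less smooth.

## 4. MINIMAX ANALYSIS

Fix $\beta\ge1$ and $R>0$, and let $r$ be the largest integer strictly below $\beta$. Let $\Sigma$ be the set of densities on $[0,1]$ whose 1-periodic extensions have $r$ derivatives and satisfy
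$$|f^{(r)}(x)-f^{(r)}(y)|\le R|x-y|^{\beta-r}.$$
We observe a sample of size $n$ from $f\in\Sigma$. Estimators, and the positive constants $c$ and $C$, may depend on $\beta$ and $R$. Write
$$s=\beta-1,\qquad \rho_n=n^{-\beta/(2\beta+1)}+n^{-4s/(4\beta+1)},\qquad \varepsilon_n=(\log n/n)^{\beta/(2\beta+1)} .$$

**Theorem 2.** For $\beta\ge1$, $1\le p\le2$ and all large $n$,
$$c\rho_n\le\inf_{\hat f}\sup_{f\in\Sigma}E_f\,\mathrm{ME}_p(\hat f,f)\le C\rho_n .$$

The second term of $\rho_n$ dominates when $4\beta^2-5\beta-4<0$, which gives the threshold $(5+\sqrt{89})/8$. For $\beta=1$, no estimator is uniformly consistent.

Now let $g$ be piecewise monotone, with finitely many pieces. A *mode* of $g$ is the left end of a closed interval in $(0,1)$, possibly a single point, on which $g$ is constant and immediately outside which $g$ is strictly smaller. The modes divide $[0,1]$ into closed intervals. The leftmost minimizer of $g$ in each is a *valley*.

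Call a mode $x$ *false* if $f(x)\le f(y)$ for at least one of its two adjacent valleys $y$. The picture then shows a rise or fall, between two stated points, that the true density does not make. Let $J$ be the number of modes of an estimate and $J_0$ the number of false ones. Define
$$\mathcal R_n(m)=\inf\Big\{\sup_{f\in\Sigma}E_f\,\mathrm{ME}_p(\hat f,f):\ \hat f\text{ piecewise monotone},\ \sup_{f\in\Sigma}E_fJ_0\le m\Big\}.$$

**Theorem 3.** Let $1\le p\le2$.

(a) If $1<\beta<2$, then for all large $n$ and all $m\ge1$,
$$c\Big\{\rho_n+\frac1m\Big(\frac1{n\log n}\Big)^{\frac{2s}{2\beta+1}}\Big\}\le\mathcal R_n(m)\le C\Big\{\rho_n+\varepsilon_n+\frac1m\Big(\frac{\log n}n\Big)^{\frac{2s}{2\beta+1}}\Big\}.$$

(b) If $1<\beta<2$, then every sequence of piecewise monotone estimators with maximal $\mathrm{ME}_p$ risk $o\{(n\log n)^{-2s/(2\beta+1)}\}$ satisfies
$$\liminf_{n\to\infty}\ \sup_{f\in\Sigma}E_f\frac{J_0}{\max(J,1)}\ge\frac12 .$$
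This includes every such sequence that attains the rate $\rho_n$.

(c) For every $\beta>1$ there is a piecewise linear estimator that, uniformly over $\Sigma$, has $P_f(J_0>0)\le n^{-2}$ for large $n$ and sup norm risk $O(\varepsilon_n)$. If $\beta\ge2$, its $\mathrm{ME}_p$ risk is also $O(\varepsilon_n)$.

Ignoring logarithms, part (a) says that the minimax rate requires $n^{\nu}$ false modes and that this many suffice, where
$$\nu=\min\Big\{\frac{2-\beta}{2\beta+1},\ \frac{2(\beta-1)}{(2\beta+1)(4\beta+1)}\Big\}.$$
This exponent is positive throughout $1<\beta<2$, although it never exceeds $.043$. The result concerns where the modes are drawn. It does not assert that the estimate has more modes than $f$.

Since $\mathrm{SE}_2$ is at most $\sqrt2$ times the sup distance, part (c) also covers that criterion. When reuse is allowed, the classical rate is thus available up to a logarithm without false modes.

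## 5. CONCLUSION

Among the weightings of Section 2, only arc length forbids reuse while always keeping the visual weight $1/(1+f'^2)$ on the variance. Over periodic Hölder classes its behavior depends on the smoothness:

1. For $\beta\ge2$, it has the classical minimax rate, and false modes can be avoided at a cost of at most a logarithmic factor.
2. For $1<\beta<2$, it polynomially favors estimators whose modes are, in the worst case and in the limit, false at least half of the time.

The exact logarithmic factors in Theorem 3(a) are not determined here.

## APPENDIX: PROOFS OF THE THEOREMS

The two lemmas stated below are proved at the end of the Appendix.

### Proof of Theorem 1

**Lemma 1.** Let $\gamma,\eta:[0,1]\to\mathbb R^2$ be Lipschitz. Suppose that $|\gamma(u)-\gamma(u')|\ge c|u-u'|$ for all $u,u'$, and that $\mathrm{Lip}(\gamma)\,\mathrm{Lip}(\eta-\gamma)\le c^2$. Then every pair $U,V$ of uniform variables on $[0,1]$ satisfies
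$$E|\gamma(U)-\eta(V)|^2\ge E|\gamma(V)-\eta(V)|^2 .$$

Write $g=\hat f_n$ and $\delta=g-f$. Bernstein's inequality on a fine grid of $[0,1]$ gives the usual bounds
$$\|\delta\|_\infty=O_p(n^{-2/5}\sqrt{\log n}),\qquad\|\delta'\|_\infty=O_p(n^{-1/5}\sqrt{\log n}).$$
For continuous $a$ we also have, in mean square and uniformly in $x$,
$$n^{2/5}\!\int_0^x\! a\delta\to\!\int_0^x\! ab,\qquad n^{4/5}\!\int_0^x\! a\delta^2\to\!\int_0^x\! a(b^2+\sigma^2),\qquad n^{2/5}\!\int_0^x\! a\delta'^2\to\!\int_0^x\! av. \tag{A.1}$$
The means converge by Taylor expansion, with $E\delta'=o(h)$. The variance of $\int a\delta$ is $O(1/n)$. For $j=0,1$, the off-diagonal, diagonal and linear parts of $\int a(\delta^{(j)})^2$ have variances $O(n^{-2}h^{-4j-1})$, $O(n^{-3}h^{-4j-2})$ and $O(n^{-1}h^{4-4j})$. Hence every rescaled variance in (A.1) is $O(h)$.

Expand $\varphi(g')$ to second order and integrate the linear term by parts. Since $\varphi'(0)=0$ and $f'(0)=0$, we get, uniformly in $x$,
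$$S_g-S_f=\varphi'(f')\delta+A_n+o_p(n^{-2/5}),\qquad A_n(x)=\int_0^x\varphi''(f')\Big(\frac{\delta'^2}2-f''\delta\Big).$$
In particular $L_g-L_f=A_n(1)+o_p(n^{-2/5})$. Define $z=z(x)$ by $F_f(x+z)=F_g(x)$. Then
$$S_f(x+z)-S_f(x)=(S_g-S_f)(x)-F_g(x)(L_g-L_f).$$
With $T_n=A_n-A_n(1)F_f$, it follows that $\|z\|_\infty=O_p(n^{-2/5}\log n)$ and, uniformly,
$$z=\frac{\varphi'(f')\delta+T_n}{\varphi(f')}+o_p(n^{-2/5}).$$

Let $\gamma$ and $\eta$ parametrize the graphs of $f$ and $g$ by $F_f$ and $F_g$. Their velocities at $u=F_g(x)$ are $L_f(1,f')/\varphi(f')$ evaluated at $x+z$, and $L_g(1,g')/\varphi(g')$ evaluated at $x$. Thus $\mathrm{Lip}(\eta-\gamma)\to0$ in probability. By Lemma 1, with probability tending to 1,
$$\mathrm{ME}_2^\varphi(g,f)^2=\int\big[z^2+\{g(x)-f(x+z)\}^2\big]\,dF_g(x).$$
Here $g(x)-f(x+z)=\delta-f'z+O(z^2)$, and $dF_g/dF_f\to1$ uniformly in probability. Moreover,
$$z^2+(\delta-f'z)^2=\frac{\delta^2}{w^2}+w^2\Big(z-\frac{f'\delta}{w^2}\Big)^2,\qquad z-\frac{f'\delta}{w^2}=\kappa\delta+\frac{T_n}{\varphi(f')}+o_p(n^{-2/5}).$$
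By (A.1), $\|n^{2/5}T_n-T\|_2\to0$ in probability. Expanding the square and using (A.1) again proves the theorem. ∎

### Proof of Theorem 2

From now on $\varphi(u)=\sqrt{1+u^2}$, whose first three derivatives are bounded. It suffices to prove upper bounds for $p=2$ and lower bounds for $p=1$.

Let $f\in\Sigma$ and let $g$ be any curve. The matching $x\mapsto x+z$ above has $|z|\le L_f|F_g-F_f|$. Therefore
$$\mathrm{ME}_2(g,f)^2\le C\int\{(g-f)^2+(F_g-F_f)^2\}\,dF_g. \tag{A.2}$$
For $\lambda\ge1$, the identity $\lambda L_f(F_g-F_f)=S_g-\lambda S_f-F_g(L_g-\lambda L_f)$ gives
$$|F_g-F_f|\le|S_g-\lambda S_f|+|L_g-\lambda L_f|. \tag{A.3}$$
For any Lipschitz function $u$ on the plane,
$$|\mu_g(u)-\mu_f(u)|\le\mathrm{Lip}(u)\,\mathrm{ME}_1(g,f). \tag{A.4}$$

Convolutions and kernel estimates are taken on the circle. Let $h=n^{-1/(2\beta+1)}$. Let $g$ be a kernel estimate with bandwidth $h$, based on $\lfloor n/3\rfloor$ observations and a smooth compactly supported kernel of sufficiently high order. The usual bias bounds and Rosenthal's inequality give, for $\beta>1$, each fixed $q$ and all $x$,
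$$\|g(x)-f(x)\|_{L^q(P)}\le Ch^\beta,\qquad\|g'(x)-f'(x)\|_{L^q(P)}\le Ch^s. \tag{A.5}$$
If $\beta<2$, they also give $\|g''(x)\|_{L^q(P)}\le Ch^{s-1}$.

*Upper bound for $\beta=1$ and $\beta\ge2$.* For $\beta=1$, use the constant estimate 1. For $\beta\ge2$, put $\delta=g-f$. Then
$$S_g(x)-S_f(x)=[\varphi'(f')\delta]_0^x-\int_0^x\varphi''(f')f''\delta+O(\|\delta'\|_2^2).$$
This has $L^4(P)$ norm $O(h^\beta+h^{2s})=O(h^\beta)$. Now apply (A.2), (A.3) and the Cauchy–Schwarz inequality, using $dF_g\le\varphi(g')\,dx$.

*Upper bound for $1<\beta<2$.* We first estimate $S_f(x)$. Let $Q$ be a smooth even probability density supported in $[-1/2,1/2]$. Put
$$k=n^{-2/(4\beta+1)}\le h,\qquad f_k=Q_k*f,\qquad\chi=Q_h*1_{[0,x]} .$$
Then $\rho_n=h^\beta+k^{2s}$, $0\le\chi\le1$ and $\|\chi'\|_2^2\le C/h$.

The primitive of $\varphi(f')$ has an $s$-Hölder derivative, and $Q$ is even. Hence
$$\int\chi\,\{Q_k*\varphi(f')\}=\int_0^xQ_h*Q_k*\varphi(f')=S_f(x)+O(h^\beta).$$
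Also $Q_k*\varphi(f')=\varphi(f_k')+O(k^{2s})$, because the linear term in the expansion of $\varphi$ about $f_k'$ averages to zero. So
$$\int\chi\,\varphi(f_k')=S_f(x)+O(\rho_n). \tag{A.6}$$

Let $g_1,g_2$ be estimates with kernel $Q_k$, based on two further disjoint subsamples of size $\lfloor n/3\rfloor$. Define
$$\hat S(x)=\int\chi\Big\{\varphi(g')+\varphi'(g')(g_1'-g')+\tfrac12\varphi''(g')(g_1'-g')(g_2'-g')\Big\}.$$
Write
$$d=f_k'-g',\quad \xi_i=g_i'-f_k',\quad B=\tfrac12\chi\varphi''(g'),\quad a_1=\chi\varphi'(g')+Bd,\quad a_2=Bd .$$
Taylor's theorem gives
$$\hat S(x)-\int\chi\varphi(f_k')=O\Big(\int|d|^3\Big)+\int a_1\xi_1+\int a_2\xi_2+\int B\xi_1\xi_2 .$$
By (A.5), the first term has $L^2(P)$ norm $O(h^{3s})$, and $h^{3s}\le k^{2s}$.

For the linear terms, condition on $g$ and integrate by parts. Then $\int a_i\xi_i$ is a centered sample mean of $-Q_k*a_i'$, with variance at most $C\|a_i'\|_2^2/n$. We have
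$$|a_i'|\le C(|\chi'|+|g''|)(1+|d|)+C|d'|,\qquad |f_k''|\le Ck^{s-1}.$$
The unconditional second moment is therefore at most
$$Cn^{-1}(h^{-1}+k^{2s-2})=C(h^{2\beta}+k^{4s+1/2}).$$

Given $g$, the last term is a two-sample $U$-statistic, centered in each argument, formed from
$$H(y,y')=\int B(u)\,Q_k'(u-y)\,Q_k'(u-y')\,du .$$
This kernel is bounded by $Ck^{-3}$ and vanishes unless $y,y'$ are within circular distance $k$. The second moment is at most $Cn^{-2}k^{-5}=Ck^{4s}$. Together with (A.6), these bounds give $\sup_xE\{\hat S(x)-S_f(x)\}^2\le C\rho_n^2$.

Choose $\hat f$ from a countable $C^1$-dense subset of $\Sigma$ so as to minimize, within $1/n$,
$$\Delta(u)=\|u-g\|_2+\|S_u-\hat S\|_2+|L_u-\hat S(1)| .$$
Since $dF_{\hat f}\le C\,dx$, (A.2), (A.3) and the triangle inequality give $\mathrm{ME}_2(\hat f,f)\le C\{\Delta(f)+1/n\}$. The expectation of this is $O(\rho_n)$.

*Lower bound.* Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. For a large integer $N$, put $t=1/(2N)$ and
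$$\psi_j(x)=c_0t^\beta\psi(x/t-j+1),\qquad f_\theta=1+\sum_{j=1}^N\theta_j\psi_j,\qquad\theta\in\{-1,1\}^N .$$
For a small constant $c_0$, all the $f_\theta$ lie in $\Sigma$ and take values in $[1/2,3/2]$.

The excess length density $q=\varphi(f_\theta')-1\ge0$ does not depend on $\theta$. It vanishes on $[1/2,1]$. On $[0,1/2]$ it has period $t$, and its mean $\bar q$ there lies between $ct^{2s}$ and $Ct^{2s}$.

Apply (A.4) with $u(x,y)=|y-f_\theta(x)|$. This gives
$$\mathrm{ME}_1(f_\theta,f_{\theta'})\ge c\|f_\theta-f_{\theta'}\|_1\ge ct^{\beta+1}\#\{j:\theta_j\ne\theta_j'\}.$$
For $t\asymp n^{-1/(2\beta+1)}$, sample laws that differ in one sign have bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov 2009, chap. 2) says that any estimate of $\theta$ then has maximal expected Hamming error at least $cN$. Rounding an estimator to the nearest $f_\theta$ yields the lower bound $cn^{-\beta/(2\beta+1)}$.

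Next apply (A.4) with $u(x,y)=1/2-x$. This gives $\mathrm{ME}_1(f_\theta,1)\ge ct^{2s}$ for every $\theta$. Let $Z$ be the likelihood ratio of the uniform mixture over $\theta$ against the density 1. With $\theta,\theta'$ independent and uniform,
$$E_1Z^2=E\Big(1+\|\psi_1\|_2^2\sum_j\theta_j\theta_j'\Big)^n\le\cosh(n\|\psi_1\|_2^2)^N\le\exp(Cn^2t^{4\beta+1}).$$
This is bounded for $t\asymp n^{-2/(4\beta+1)}$. The two error probabilities of any test sum to at least $E_1\min(Z,1)\ge1/(2E_1Z^2)$. By the triangle inequality, the minimax risk is at least $cn^{-4s/(4\beta+1)}$. ∎

### Proof of Theorem 3

*Lower bounds.* A curve with few modes cannot supply the length of $f_\theta$ while staying close to it.

**Lemma 2.** If $g$ is piecewise monotone with $J$ modes, then for every $\theta$,
$$\mathrm{ME}_1(g,f_\theta)\ge\frac{ct^{2s}}{J+1}-Ct^\beta .$$

Give $\theta$ the uniform prior. The supports of the $\psi_j$ are disjoint, so the signs are independent under the posterior, with log odds
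$$\Lambda_j=\sum_{i=1}^n\log\frac{1+\psi_j(X_i)}{1-\psi_j(X_i)} .$$
Under each $f_\theta$ the summands are $O(t^\beta)$. Their variance is $O(t^{2\beta+1})$, and so is their mean, because $\int\psi_j=0$.

Fix $\tau>0$. Choose $N$ so that $nt^{2\beta+1}\log n$ tends to a sufficiently small positive constant, depending on $\tau$. By Bernstein's inequality, the event $\Omega=\{\max_j|\Lambda_j|\le\tau\}$ has probability at least $1-1/n$ for large $n$.

For any $x,y$, the difference $f_\theta(x)-f_\theta(y)$ involves at most two signs, and reversing them negates it. On $\Omega$ this reversal changes posterior probabilities by a factor of at most $e^{2\tau}$. So, on $\Omega$, each mode of any estimate is false with posterior probability at least $\pi_\tau=1/(1+e^{2\tau})$. That is,
$$E(J_0\mid\text{data})\ge\pi_\tau J\quad\text{on }\Omega. \tag{A.7}$$

For (a), take $\tau=1$. If $EJ_0\le m$, then $E(J1_\Omega)\le m/\pi_1$. Hence $J\le4m/\pi_1$ with probability at least $1/2$, and Lemma 2 gives
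$$\mathcal R_n(m)\ge ct^{2s}/m-Ct^\beta .$$
Since $t^\beta\le C\rho_n\le C\mathcal R_n(m)$ by Theorem 2, the lower bound in (a) follows.

For (b), note that $t^\beta=o(t^{2s})$ when $\beta<2$. By Lemma 2, an estimate with $J=0$ has loss at least $ct^{2s}$. The assumed risk bound forces $P(J=0)\to0$. By (A.7), the prior average of $E\{J_0/\max(J,1)\}$ is at least $\pi_\tau-o(1)$. Now let $\tau\downarrow0$.

*An estimate without false modes.* Let $\beta>1$, and put
$$\alpha=\min(\beta,2),\qquad\varepsilon=C_1\varepsilon_n,\qquad\ell=1/\lceil\varepsilon^{-1/\alpha}\rceil,\qquad\omega=\ell^{2\alpha-2}.$$
For $0\le j\le1/\ell$, let $y_j$ be a kernel estimate of $f(j\ell)$, with bandwidth $(\log n/n)^{1/(2\beta+1)}$ and a kernel as in (A.5). For $C_1$ large, Bernstein's inequality shows that
$$\Omega'=\{\max_j|y_j-f(j\ell)|\le\varepsilon\}$$
has probability at least $1-n^{-2}$.

Set $z_0=y_0$, and let $z_j$ be the point of $[y_j-2\varepsilon,y_j+2\varepsilon]$ nearest to $z_{j-1}$. This is the play operator of Krasnosel'skii and Pokrovskii (1989). Let $g_0$ be the polygon through the points $(j\ell,z_j)$.

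A mode $j\ell$ of $g_0$ is reached by a strict rise, so $y_j=z_j+2\varepsilon$. An adjacent valley $i\ell$ either is 0 or is reached by a strict fall, so $y_i\le z_i<z_j$. Thus $y_j-y_i>2\varepsilon$, and on $\Omega'$ no mode is false.

On $\Omega'$, the error $\delta=g_0-f$ satisfies $|\delta|\le C\ell^\alpha\le C\varepsilon$ and $|\delta'|\le C\ell^{\alpha-1}$. The function $a=Q_\ell*\varphi'(f')$ satisfies $|a-\varphi'(f')|\le C\ell^{\alpha-1}$ and $|a'|\le C\ell^{\alpha-2}$. Therefore, almost everywhere,
$$\varphi(g_0')-\varphi(f')=a\delta'+O(\omega)=(a\delta)'+O(\omega).$$
Take $\lambda=1+C_2\omega$ with $C_2$ large, and integrate. We obtain
$$\lambda S_f-S_{g_0}=D+O(\varepsilon), \tag{A.8}$$
where $D$ is continuous and strictly increasing, $D(0)=0$ and $D(1)\le C\omega$.

By (A.2) and (A.3), $\mathrm{ME}_2(g_0,f)\le C(\varepsilon+\omega)$ on $\Omega'$. Both this loss and the sup distance are always $O(n)$, so the complement of $\Omega'$ contributes $O(1/n)$ to the risks. For $\beta\ge2$ we have $\omega\le\varepsilon$. This proves (c).

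*Upper bound in (a).* We restore the missing length with spikes. Adding length to a curve in order to adjust its uniform measure is related to the relaxation used by Chambolle, Duval, and Machado (2023).

Let $M=\lfloor(m-1)/3\rfloor$. Let $\mathcal G$ be the countable family of curves obtained by adding to $g_0$ at most $M$ upward, symmetric, triangular spikes with rational parameters. The spikes must have disjoint supports. Each must lie inside an open grid cell and be steeper than $g_0$ there.

Suppose that $\Omega'$ holds and $M\ge1$. Place spikes of height close to $D(1)/(2M)$ near the $M$ points where $D=(i-\frac12)D(1)/M$. As its width tends to zero, a spike adds twice its height to the length. So some $g\in\mathcal G$ satisfies
$$\|S_g-S_{g_0}-D\|_\infty+\|g-g_0\|_\infty\le C\omega/M .$$
By (A.8), (A.2) and (A.3),
$$\inf_{g\in\mathcal G}\mathrm{ME}_2(g,f)\le C(\varepsilon+\omega/m)\quad\text{on }\Omega'.$$
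When $M=0$ we have $m<4$, and $g_0$ itself gives this bound.

Let $\hat f$ be the estimator of Theorem 2. Choose $\tilde f\in\mathcal G$ to minimize $\mathrm{ME}_2(\cdot,\hat f)$ within $1/n$. Then
$$\mathrm{ME}_2(\tilde f,f)\le2\,\mathrm{ME}_2(\hat f,f)+\inf_{g\in\mathcal G}\mathrm{ME}_2(g,f)+1/n .$$
Since $g_0\in\mathcal G$, the complement of $\Omega'$ contributes $O(1/n)$ to the expected infimum. Also $\omega\asymp(\log n/n)^{2s/(2\beta+1)}$ for $\beta<2$. So $\tilde f$ has the required risk.

It remains to count false modes. The tip of every spike is a mode. Consider a mode that is neither a tip nor adjacent to a tip in the list of modes. Between its neighboring modes, or the ends of $[0,1]$ if these are absent, we have $\tilde f=g_0$. The argument given for $g_0$ shows that this mode is not false on $\Omega'$. Hence $J_0\le3M$ on $\Omega'$. In every case $J_0\le M+1/\ell\le M+n$. It follows that $EJ_0\le3M+1/n\le m$. ∎

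### Proofs of the Lemmas

*Lemma 1.* We use a Kantorovich potential. Put $\zeta=\eta-\gamma$ and $\Psi(u)=\int_0^u\langle\zeta,\gamma'\rangle$. Then
$$\langle\zeta(V),\gamma(U)-\gamma(V)\rangle\le\Psi(U)-\Psi(V)+\tfrac12\mathrm{Lip}(\zeta)\,\mathrm{Lip}(\gamma)(U-V)^2 .$$
The hypotheses now give
$$\begin{aligned}|\gamma(U)-\eta(V)|^2-|\zeta(V)|^2&=|\gamma(U)-\gamma(V)|^2-2\langle\zeta(V),\gamma(U)-\gamma(V)\rangle\\&\ge-2\{\Psi(U)-\Psi(V)\}.\end{aligned}$$
The right side has mean zero. ∎

*Lemma 2.* Write $f=f_\theta$ and $W=\mathrm{ME}_1(g,f)$. Divide $[0,1/2]$ into $4(J+1)$ equal cells. The curve $g$ changes direction only at its $J$ modes and $J+1$ valleys, so it is monotone on at least half of the cells. On each of these let $u(x)$ be the distance to the nearer end of the cell, and set $u=0$ elsewhere. Then $u$ is 1-Lipschitz, and $I=\int u$ satisfies $1/\{128(J+1)\}\le I\le1/16$.

On each chosen cell, monotonicity and integration by parts give
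$$\int u|g'|=\Big|\int u'(g-1)\Big|\le\int|g-1| .$$
Use $1\le\varphi(g')\le1+|g'|$, and then apply (A.4) to $|y-1|$. This yields
$$\mu_g(u)\le I/L_g+\mu_g(|y-1|)\le I/L_g+Ct^\beta+W .$$
On the other hand, the periodicity of $q$ gives $|\int uq-\bar qI|\le t\bar q\le Ct^\beta$. Hence
$$\mu_f(u)\ge(1+\bar q)I/L_f-Ct^\beta .$$

To compare the total lengths, let $u_0$ be the 1-Lipschitz tent over $[1/2,1]$, which has integral $1/16$. Since $f$ is flat there, (A.4) gives
$$\frac1{16L_g}\le\mu_g(u_0)\le\frac1{16L_f}+W .$$
Combine the last three displays with $\mu_f(u)-\mu_g(u)\le W$. The result is $\bar qI/L_f\le3W+Ct^\beta$. Since $\bar q\ge ct^{2s}$ and $L_f\le C$, the lemma follows. ∎

## REFERENCES

Bickel, P. J., and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā*, Ser. A, 50, 381–393.

Birgé, L., and Massart, P. (1995), "Estimation of Integral Functionals of a Density," *The Annals of Statistics*, 23, 11–29.

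Blau, Y., and Michaeli, T. (2018), "The Perception-Distortion Tradeoff," in *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*, pp. 6228–6237.

Chambolle, A., Duval, V., and Machado, J. M. (2023), "One-Dimensional Approximation of Measures in Wasserstein Distances," arXiv:2304.14781.

Chaudhuri, P., and Marron, J. S. (1999), "SiZer for Exploration of Structures in Curves," *Journal of the American Statistical Association*, 94, 807–823.

Davies, P. L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *The Annals of Statistics*, 29, 1–65.

Divol, V. (2022), "Measure Estimation on Manifolds: An Optimal Transport Approach," *Probability Theory and Related Fields*, 183, 581–647.

García Trillos, N., and Slepčev, D. (2016), "Continuum Limit of Total Variation on Point Clouds," *Archive for Rational Mechanics and Analysis*, 220, 193–241.

Gefeller, O., and Hjort, N. L. (1997), "A New Look at the Visual Performance of Nonparametric Hazard Rate Estimators," available as arXiv:2603.00794.

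Krasnosel'skii, M. A., and Pokrovskii, A. V. (1989), *Systems With Hysteresis*, Berlin: Springer-Verlag.

Laurent, B. (1997), "Estimation of Integral Functionals of a Density and Its Derivatives," *Bernoulli*, 3, 181–211.

Marron, J. S., and Tsybakov, A. B. (1995), "Visual Error Criteria for Qualitative Smoothing," *Journal of the American Statistical Association*, 90, 499–507.

Niles-Weed, J., and Berthet, Q. (2022), "Minimax Estimation of Smooth Densities in Wasserstein Distance," *The Annals of Statistics*, 50, 1519–1540.

Thorpe, M., Park, S., Kolouri, S., Rohde, G. K., and Slepčev, D. (2017), "A Transportation $L^p$ Distance for Signal Analysis," *Journal of Mathematical Imaging and Vision*, 59, 187–210.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
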